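\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\title{Retrieval, replica symmetry and loss of self-averaging\\
in the partially annealed Hopfield model at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partially annealed Hopfield network the patterns are slow variables, weighted by the $n$-th power of the partition function of the neurons. For $n<0$ the replica symmetric (RS) solution predicts retrieval up to the load $\alpha=1$ as the temperature $T$ vanishes. We test this prediction rigorously for every fixed $n<0$ and small $T$. As in the RS computation, the retrieved pattern is binary and the others are Gaussian. We define the retrieval state by restricting the neurons to a small Hamming ball around the pattern.

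Write $1-\alpha=\sqrt{\kappa T\log(1/T)/|n|}$. For $\kappa>3$, and for every fixed $\alpha<1$, the state stays deep inside the ball and the RS free energy is exact. For $2<\kappa<3$ it still stays deep inside, but the Mattis magnetization is not self-averaging. For $\kappa\le2$, and at larger loads, no ball whose radius is a power of $T$ holds the state within a fraction $T^\eps$ of that radius. We also prove that, for binary patterns and unrestricted neurons, the free energy at every fixed $n<0$ equals the quenched one, at all loads and positive temperatures.
\end{abstract}

\section{Introduction}

The statistical mechanics of associative memories usually treats the stored patterns as frozen. In the Hopfield model their interference then limits retrieval to loads $\alpha\lesssim0.14$ \cite{AGS}. This quenched theory is now on firm ground. Parts of its retrieval phase were analysed in \cite{BG,Tbook}, and the limit free energy has been identified for Gaussian \cite{CCM} and for binary \cite{Ali} patterns.

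\medskip
\emph{Partial annealing} \cite{PCS,DFM} lets the disorder evolve slowly, at a temperature $T'$ of its own. At equilibrium each sample is weighted by $Z^n$, where $n=T/T'$. Dotsenko, Franz and M\'ezard \cite{DFM} predicted that negative $n$ raises the capacity substantially (see also \cite{FD}). Albanese, Alessandrelli, Barra, Franz and Ricci-Tersenghi \cite{source} recovered the RS free energy for real $n$ by Guerra's interpolation, assuming that the order parameters self-average. For $n<0$ they found a retrieval region that reaches $\alpha=1$ at $T=0$. They left open the stability of this solution, that is, the analogue of the de Almeida--Thouless line \cite{AT}.

Negative moments describe lower large deviations of $\log Z$, so the quenched results do not determine them. For the Sherrington--Kirkpatrick model in zero field they are known to give back the quenched free energy \cite{T07,Jag,Chen}. We know of no corresponding result in the literature for a retrieval state, where negative $n$ is expected to change the answer.

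\medskip
The aim of this work is to find out where the solution of \cite{DFM,source} is correct. We take one binary pattern and Gaussian noise patterns, as in \cite{source}, and we restrict the neurons to a ball around the binary pattern. Theorem~\ref{thm:RS} proves the RS formula for $T\le1$ in balls that are small enough, under a condition that does not involve $n$. Theorem~\ref{thm:phase}, our main result, locates two transitions as $T\to0$ at fixed $n<0$:
\begin{equation}\label{eq:lines}
1-\alpha_{\rm RS}\sim\sqrt{\frac{3\,T\log(1/T)}{|n|}},\qquad
1-\alpha_{c}\sim\sqrt{\frac{2\,T\log(1/T)}{|n|}} .
\end{equation}
Below $\alpha_{\rm RS}$ the RS free energy of the retrieval state is exact. Below $\alpha_c$, and not above it, the state can be separated from the boundary of its ball by a power of $T$. Between the two lines the Mattis magnetization fluctuates in the thermodynamic limit. This excludes the RS assumption. It also excludes the usual schemes of replica symmetry breaking for neural networks, which keep the magnetization self-averaging \cite{AABO}.

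Theorem~\ref{thm:freeze} explains why a restriction of the neurons is needed. For binary patterns, the unrestricted free energy does not depend on $n\le0$.

\medskip
Sec.~\ref{sec:gen} introduces the model and its basic property: for $n<0$ the law of the patterns is log-concave. In Sec.~\ref{sec:RS} we prove self-averaging and close the interpolation. Sec.~\ref{sec:phase} derives the phase diagram, and Sec.~\ref{sec:freeze} treats the unrestricted model. Three technical estimates are proved in the appendices.

\section{Generalities}\label{sec:gen}

After a gauge transformation the retrieved pattern is $\one=(1,\dots,1)$. The other patterns are the rows of a $P\times N$ standard Gaussian matrix $G$, with $P/N\to\alpha\in(0,\infty)$. For $\sigma\in\{-1,1\}^N$ set
\[
H(\sigma)=-\tfrac12\sigma^\top J\sigma,\qquad J=\tfrac1N\big(\one\one^\top+G^\top G\big).
\]
Let $S=\{i:\sigma_i=-1\}$ be the set of errors and $d=|S|/N$ the error rate. The Mattis magnetization is $m=1-2d$, and the overlap of two replicas is $q_{12}=\sigma^1\cdot\sigma^2/N$.

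A \emph{shell} is a nonempty set $\Sigma=\{k_1\le|S|\le k_2\}$. It is a \emph{slice} if $k_1=k_2$. The \emph{ball} of radius $r$ is $\mathcal B_r=\{d\le r\}$. For $\beta=1/T$ and $n<0$ define
\[
Z_\Sigma=\sum_{\sigma\in\Sigma}e^{-\beta H(\sigma)},\qquad
\phi_N(\Sigma)=\frac1{nN}\log\E Z_\Sigma^n .
\]
Thus $-T\phi_N$ is the free energy of \cite{source}, restricted to $\Sigma$. We write $\bP,\bE$ for the partially annealed law. Under it $G$ has density $Z_\Sigma^n/\E Z_\Sigma^n$ with respect to the Gaussian law, and replicas are then drawn from the Gibbs measure $\langle\cdot\rangle$ on $\Sigma$. An observable \emph{self-averages} if its variance under $\bP$ tends to zero.

\begin{remark}
For $\Sigma=\mathcal B_r$, the law $\bP$ is the equilibrium of the slow variables while the neurons remain near the pattern. If the boundary of the ball has exponentially small weight under $\bP$, the restriction is inactive. The state is then held by a free energy barrier in the very samples that it selects.
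\end{remark}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cN}$ for large $N$, where $c>0$ may depend on everything except $N$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, $M_U$ for a principal submatrix, and
\[
\ell(\delta)=\sqrt{\delta\log(e/\delta)} .
\]

\paragraph{Log-concavity.}
Let $\omega$ be a standard Gaussian vector and let $\log Z(\omega)$ be convex, as $\log Z_\Sigma$ is in $G$. The tilted density is proportional to $\exp(-|\omega|^2/2-|n|\log Z)$, and its potential has Hessian at least $I$. By the Bakry--\'Emery criterion \cite{BGL},
\begin{equation}\label{eq:BE}
\Var f\le\bE|\nabla f|^2,\qquad
\bP(f-\bE f\ge x)\le e^{-x^2/2}\quad\text{for $1$-Lipschitz $f$ and $x\ge0$}.
\end{equation}
The same holds conditionally on any linear projection of $\omega$. For a vector field $v$, integration by parts reads
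\begin{equation}\label{eq:IBP}
\bE\operatorname{div}v=\bE\,v\cdot(\omega+|n|\nabla\log Z).
\end{equation}

\begin{lemma}\label{lem:RIP}
Suppose that $G$ is part of $\omega$, and that its tilted law is invariant under $G\mapsto-G$ and under permutations of the columns. Then $\|G\|/\sqrt N$ has bounded moments and is at most $C$ w.o.p. Moreover there are numbers $a_N$ such that, for every fixed $\delta\in(0,1]$, w.o.p.
\begin{equation}\label{eq:RIP}
\|J_U-a_NI\|\le C\ell(\delta)\qquad\text{for all }|U|\le\delta N .
\end{equation}
The constant $C$ depends only on an upper bound for $\alpha$. If $Z=Z_\Sigma$, then $a_N\to\alpha$.
\end{lemma}

\begin{proof}
For unit vectors $u,v$, the variable $u^\top Gv$ is centred and $1$-Lipschitz. The first claim follows from \eqref{eq:BE} and a union bound over nets.

By symmetry, $\bE G^\top G/N=a_NI+c_N\one\one^\top/N$ with $|a_N|,|c_N|\le C$. Hence $\bE|Gv|^2/N=a_N+O(\delta)$ for a unit vector $v$ with at most $\delta N$ nonzero entries. Apply \eqref{eq:BE} to $\pm|Gv|$ with $x=C\ell(\delta)\sqrt N$. A union bound over the $(e/\delta)^{\delta N}$ supports, and over a $\frac14$-net of size $9^{\delta N}$ on each, gives \eqref{eq:RIP}. The term $\one\one^\top/N$ in $J$ contributes at most $\delta$.

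For $Z=Z_\Sigma$, identity \eqref{eq:IBP} with $v=G$ gives $\bE|G|^2=PN-|n|\beta\,\bE|G\sigma|^2/N=PN-O(N)$. So $a_N\to\alpha$.
\end{proof}

Removing configurations changes the tilted law, so it is not obvious that a set of small Gibbs weight can be discarded. Convexity shows that it can.

\begin{lemma}\label{lem:restr}
Let $\Sigma'\subset\Sigma$ be shells, and let $\Delta(\sigma)$ be the Hamming distance to $\Sigma'$. If $\Delta/N\to0$ in probability under the law $\bP$ of $\Sigma$, then $\phi_N(\Sigma)-\phi_N(\Sigma')\to0$. The same holds if $-\beta H$ is replaced by $\sqrt A\,y\cdot\sigma+hNm$, with $y$ standard Gaussian.
\end{lemma}

\begin{proof}
Clearly $\phi_N(\Sigma)\ge\phi_N(\Sigma')$. Let $Z_\lambda=\sum_{\Sigma}e^{-\beta H-\lambda\sqrt{N\Delta}}$, so that $\log Z_\lambda$ is jointly convex in $\lambda$ and the disorder. Marginals of log-concave functions are log-concave \cite{Pre}. Therefore $f(\lambda)=(nN)^{-1}\log\E Z_\lambda^n$ is convex. Since $f'(0)=-\bE\sqrt{\Delta/N}\to0$, we have $f(\lambda)\ge\phi_N(\Sigma)-o(1)$ for each fixed $\lambda$.

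Under the tilted law of $\Sigma'$, with probability at least $\frac12$, changing any $j$ spins changes $\beta H$ by at most $C'\sqrt{Nj}$. This follows from Lemma~\ref{lem:RIP}. In the second model it follows from $\bE|y|^2\le N(1+n^2A)$, a consequence of \eqref{eq:BE} and \eqref{eq:IBP}. Take $\lambda=C'+2$ and use $\binom Nj\le e^{2\sqrt{Nj}}$. On that event $Z_\lambda\le(N+1)Z_{\Sigma'}$. Hence $\E Z_\lambda^n\ge\frac12(N+1)^n\E Z_{\Sigma'}^n$, which means $f(\lambda)\le\phi_N(\Sigma')+o(1)$.
\end{proof}

\section{Interpolation without the RS assumption}\label{sec:RS}

Let $Y=h+\sqrt A\,x$ with $x$ standard Gaussian. Put $\psi(h,A)=\frac1n\log\E(2\cosh Y)^n$, and let $\E_{h,A}$ be the normalized average with weight $\cosh^nY$. With $D=1-\beta(1-q)$, define
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(m,q,p)={}&\frac\beta2m^2+\min_h\big[\psi(h,\alpha\beta p)-hm\big]-\frac{\alpha\beta}2p(1-q+nq)\\
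&-\frac\alpha2\log D-\frac\alpha{2n}\log\Big(1-\frac{n\beta q}D\Big).
\end{aligned}
\end{equation}
At fixed $m$ its stationarity conditions are
\begin{equation}\label{eq:self}
m=\E_{h,\alpha\beta p}\tanh Y,\qquad q=\E_{h,\alpha\beta p}\tanh^2Y,\qquad p=\frac{\beta q}{D(D-n\beta q)} .
\end{equation}
When $h=\beta m$, these are the self-consistency equations of \cite{DFM,source}, and $-T\Phi$ is their RS free energy.

\begin{theorem}\label{thm:RS}
For every $\alpha_+>0$ there is $c_0\in(0,\frac18]$ such that the following holds. Let $\alpha\le\alpha_+$, $n<0$, $\beta\ge1$, $0<r\le\frac18$ and $\beta\ell(r)\le c_0$. For each $m\in[1-2r,1)$ the system \eqref{eq:self} has a unique solution $(h,q,p)$. Let $\Phi^*(m)$ be the corresponding value of $\Phi$.
\begin{enumerate}
\item[(i)] If $\Sigma_N\subset\mathcal B_r$ are slices whose magnetization tends to such an $m$, then $\phi_N(\Sigma_N)\to\Phi^*(m)$.
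\item[(ii)] In $\mathcal B_r$, the magnetization and the overlap self-average, and $\phi_N(\mathcal B_r)\to\max_{[1-2r,1)}\Phi^*$.
\item[(iii)] At a maximizer $m>1-2r$ one has $h=\beta m$.
\end{enumerate}
\end{theorem}

The proof takes the rest of this section. We use the interpolation of \cite{source}, and we choose its path adaptively, following Barbier and Macris \cite{BM}.

\paragraph{The saddle point.}
The function $\partial_h\psi=\E_{h,A}\tanh Y$ increases strictly from $-1$ to $1$. So the first equation of \eqref{eq:self} determines the minimizer $h$ in \eqref{eq:Phi}. With this $h$, call $\mathsf q(p)\in[m^2,1]$ and $\mathsf p(q)$ the right-hand sides of the other two equations. Differentiation gives
\[
\partial_q\Phi=\tfrac12\alpha\beta(1-n)\big(p-\mathsf p(q)\big),\qquad
\partial_p\Phi=\tfrac12\alpha\beta(1-n)\big(q-\mathsf q(p)\big).
\]
On $[1-4r,1]$, which contains $[m^2,1]$, we have $D\ge\frac12$. There $\mathsf p$ decreases, because $q/D$ is nonincreasing for $\beta\ge1$ and $D-n\beta q$ increases.

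The function $\mathsf q$ is nondecreasing. Indeed, let $\rho_1,\rho_2$ be the weighted densities of $Y$ for $0<p_1<p_2$. Then $\log(\rho_2/\rho_1)$ is a convex quadratic, so $\rho_2-\rho_1$ is negative exactly on an interval $(y_1,y_2)$. Thus
\[
\int(\tanh y-\tanh y_1)(\tanh y-\tanh y_2)(\rho_2-\rho_1)\,dy\ge0 .
\]
Both densities give $\tanh Y$ the mean $m$, so this integral is $\mathsf q(p_2)-\mathsf q(p_1)$.

It follows that \eqref{eq:self} has a unique solution $(h^*,q^*,p^*)$, which is continuous in $m$. It also follows that $\Phi$ is convex in $q$ and concave in $p$, so
\begin{equation}\label{eq:saddle}
\Phi(m,q^*,p)\le\Phi^*(m)\le\Phi(m,q,p^*)\qquad(p\ge0,\ 1-4r\le q\le1).
\end{equation}
Using \eqref{eq:saddle} at two nearby values of $m$ gives $(\Phi^*)'=\partial_m\Phi=\beta m-h^*$. This proves (iii).

\paragraph{Self-averaging.}
Let $y\in\mathbb R^N$ and $y'\in\mathbb R^P$ be independent standard Gaussian vectors, and let $\mu$ be the standard Gaussian measure on $\mathbb R^P$. For $t\in[0,1]$ and $A,B\ge0$, put $\Gamma=\beta(1-t)-B$. When $|\Gamma|\le\frac12$, define
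\[
Z(t,A,B)=\sum_{\sigma\in\Sigma}\int d\mu(z)\exp\Big[\frac{\beta N}2m^2+\sqrt{\frac{t\beta}N}\,z^\top G\sigma+\sqrt A\,y\cdot\sigma+\sqrt B\,y'\cdot z+\frac\Gamma2|z|^2\Big].
\]
Then $Z(1,0,0)=Z_\Sigma$, and $\log Z$ is convex in $\omega=(G,y,y')$. The tilted law is invariant under permutations of the sites and under $(G,y')\mapsto-(G,y')$. So Lemma~\ref{lem:RIP} applies. By \eqref{eq:BE}, $|y'|$ obeys the same bounds as $\|G\|$.

Given $\sigma$, the vector $z$ is Gaussian with covariance $I/(1-\Gamma)$ and mean $(\sqrt{t\beta/N}\,G\sigma+\sqrt B\,y')/(1-\Gamma)$. In particular $\pi_{12}=z^1\cdot z^2/N$ has moments bounded uniformly in $N,t,A,B$.

\begin{lemma}\label{lem:cov}
Consider a measure proportional to $\exp(\frac12\sigma^\top K\sigma+v_0\cdot\sigma)$ on a shell contained in $\mathcal B_r$, with $K$ symmetric and $v_0$ arbitrary. Suppose that for some scalar $\lambda$ one has $\|K_U-\lambda I\|\le\frac1{16}$ whenever $|U|\le2rN$. Then $\|\Cov\sigma\|\le8$.
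\end{lemma}

The proof is in Appendix~\ref{app:cov}. After integrating out $z$ we have $K=\beta\one\one^\top/N+\frac{t\beta}{1-\Gamma}G^\top G/N$. By \eqref{eq:RIP}, the hypothesis holds w.o.p.\ if $c_0$ is small enough.

\begin{lemma}\label{lem:self}
If the Gibbs covariance satisfies $\|\Cov\sigma\|\le9$ w.o.p., then $m$ and $q_{12}$ have variance $O(N^{-1/2})$ under $\bP$. The bound is uniform in $t$, $B$ and bounded $A$.
\end{lemma}

\begin{proof}
W.o.p.\ we also have $\|\Cov z\|=O(1)$ and $\langle|z|^2\rangle=O(N)$. For independent copies of a random vector $u$, the Efron--Stein inequality gives $\Var(u^1\cdot u^2)\le2\|\Cov u\|\langle|u|^2\rangle$. So the Gibbs variances of $m$, $q_{12}$ and $\pi_{12}$ are $O(1/N)$.

The gradient of the exponent in $\omega$ is $V=(\sqrt{t\beta/N}\,z\sigma^\top,\sqrt A\,\sigma,\sqrt B\,z)$, and
\[
V^1\cdot V^2=N(t\beta q_{12}\pi_{12}+Aq_{12}+B\pi_{12}).
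\]
Hence $\|\Cov V\|^2\le|\Cov V|^2\le\Var(V^1\cdot V^2)=O(N)$ under the Gibbs measure. For $f=m$ or $f=q_{12}$, Cauchy--Schwarz now gives
\[
|\nabla_\omega\langle f\rangle|^2\le2\Var(f)\,\|\Cov V\|=O(N^{-1/2}).
\]
The exceptional event is negligible, because all these quantities have polynomially bounded moments. The Poincar\'e inequality in \eqref{eq:BE} completes the proof.
\end{proof}

\paragraph{The one-body term.}
Let $\Sigma$ be a slice as in (i), and put $\varphi(t,A,B)=(nN)^{-1}\log\E Z(t,A,B)^n-A/2$. At $t=0$ the variables $\sigma$ and $z$ decouple. For $B=\beta q$, two Gaussian integrations show that the $z$ part tends to the second line of \eqref{eq:Phi}.

For the $\sigma$ part, take the whole cube with exponent $\sqrt A\,y\cdot\sigma+h\sum_i\sigma_i$, where $\partial_h\psi(h,A)=m$. Its value of $\phi_N$ is $\psi(h,A)$, and under its law $\bP$ the spins are i.i.d.\ with mean $m$. By Lemma~\ref{lem:restr}, the slice without the field $h$ has limit $\psi(h,A)-hm$. Therefore
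\begin{equation}\label{eq:onebody}
\varphi(0,\alpha\beta p,\beta q)+\tfrac12\alpha\beta(1-n)\,pq\longrightarrow\Phi(m,q,p).
\end{equation}
The convergence is uniform for bounded $p$ and $q\in[1-4r,1]$, since the derivatives computed next are bounded.

\paragraph{The streaming term.}
Write $Q=\bE q_{12}\in[1-4r,1]$ and $\Pi=\bE\pi_{12}\ge0$. Gaussian integration by parts gives
\[
\partial_t\varphi=-\tfrac12\beta(1-n)\,\bE q_{12}\pi_{12},\qquad
\partial_A\varphi=-\tfrac12(1-n)Q,\qquad
\partial_B\varphi=-\tfrac12(1-n)\Pi .
\]
By Lemmas~\ref{lem:cov} and~\ref{lem:self}, $\bE q_{12}\pi_{12}=Q\Pi+o(1)$. Along a path with $A(1)=B(1)=0$, $A'=-\alpha\beta p(t)$ and $B'=-\beta q(t)$, we thus have
\[
\frac{d\varphi}{dt}=\tfrac12\beta(1-n)\big[\alpha p(t)q(t)-(Q-q(t))(\Pi-\alpha p(t))\big]+o(1).
\]
We use two paths. On the first, $p(t)=p^*$ and $q(t)=Q$. On the second, $q(t)=q^*$ and $\alpha p(t)=\Pi$. Both exist by Peano's theorem, since $Q$ and $\Pi$ are continuous and bounded, and both keep $0\le\Gamma\le4\beta r\le\frac12$.

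On each path the second product in the bracket vanishes. Denote time averages by a bar. By \eqref{eq:onebody},
\[
\phi_N(\Sigma)=\Phi(m,\bar q,p^*)+o(1)\qquad\text{and}\qquad\phi_N(\Sigma)=\Phi(m,q^*,\bar p)+o(1).
\]
Now \eqref{eq:saddle} proves (i).

\paragraph{From slices to the ball.}
Lemmas~\ref{lem:cov} and~\ref{lem:self} give self-averaging in $\mathcal B_r$. Along a subsequence let $\bE m\to m_0$. We claim that $m_0<1$. Otherwise single flips would remain in the ball with probability tending to one. Each spin would then be wrong with conditional probability at least $\frac12\exp(-2\beta|\sum_{j\ne i}J_{ij}\sigma_j|)$. These fields have bounded mean square, so $\bE d$ could not tend to zero.

By Lemma~\ref{lem:restr} and (i), $\phi_N(\mathcal B_r)\to\Phi^*(m_0)$ along the subsequence. Since $\phi_N(\mathcal B_r)$ dominates the value of every slice in the ball, $m_0$ maximizes $\Phi^*$. This proves (ii).\qed

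\section{The phase diagram at low temperature}\label{sec:phase}

Fix $n<0$ and put $\Lambda=\log(1/T)$. Let $\alpha=\alpha(T)$ stay in a compact subset of $(0,\infty)$, and assume that the limit
\[
\kappa=\lim_{T\to0}\frac{|n|\,(1-\alpha)_+^2}{T\Lambda}\in[0,\infty]
\]
exists. A fixed load $\alpha<1$ has $\kappa=\infty$, and a fixed load $\alpha\ge1$ has $\kappa=0$. We always let $N\to\infty$ first, at fixed $T$.

\begin{theorem}\label{thm:phase}
Each statement below holds for all sufficiently small $T$. In (a)--(c) the neurons are restricted to the ball of radius $r=T/\Lambda$.
\begin{enumerate}
\item[(a)] Let $\kappa>2$ and $1<\gamma<\min\{\kappa-1,(\kappa+1)/2\}$. Then $d\le T^\gamma$ w.o.p. If $\kappa<\infty$, all limit points of $\bE d$ are $T^{(\kappa+1)/2+o(1)}$.
\item[(b)] Let $\kappa>3$. Then $m$ and $q_{12}$ self-average. Moreover $\phi_N(\mathcal B_r)$ converges to the value of $\Phi$ at a solution of \eqref{eq:self} with $h=\beta m$ and $m>1-T^2$.
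\item[(c)] Let $2<\kappa<3$ and $\gamma>\kappa-1$. Then $\liminf_N\bP(d>T^\gamma)>0$. Furthermore $\liminf_N\Var m>0$ under $\bP$.
\item[(d)] Let $\kappa\le2$ and $\eps_0>0$. Take any radius $r=r(T)\le\frac12$ such that $\log r/\log T$ has a finite limit. Then $\liminf_N\bP(d>T^{\eps_0}r)>0$ in $\mathcal B_r$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponents have a simple origin. The local fields of the pattern have width $\sqrt{T/|n|}$, and their density near zero is about $\varrho=T^{(\kappa-1)/2}$. The slow dynamics pushes a field upwards only while its spin is wrong, and the resulting balance fixes the mean error at about $T\varrho$. On the other hand, flipping a well chosen set of $\theta N$ weakly held spins gains an energy $\theta^{3/2}N$ and costs $\theta^2N/\varrho$. To suppress these flips, the Gibbs measure must sometimes visit error rates near $\varrho^2$. This scale exceeds the mean when $\kappa<3$, and it reaches $T$ when $\kappa=2$. The competition between fields and collective flips is the stability argument of \cite{PP}.
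\end{remark}

In the rest of this section, constants may depend on $n$, on the range of $\alpha$ and on fixed exponents, but not on $T$. The symbol $o(\cdot)$ refers to $T\to0$. Inequalities between averages are understood up to errors that vanish as $N\to\infty$. We put $b=|n|\beta$ and $\tau=e^{-\Lambda^2/4}$, which is smaller than every power of $T$.

\subsection{The distribution of local fields}

Let $g=G\one/\sqrt N$, $s=|g|/\sqrt N$ and $\bar s=\bE s$. By \eqref{eq:BE}, $s$ concentrates exponentially around $\bar s$. Let $X=G-g\one^\top/\sqrt N$, whose columns $X_i$ sum to zero. Define
\[
w_i=\frac{X_i\cdot g}{\bar s\sqrt N},\qquad h_i=1-\alpha+\bar s^2+\bar sw_i,\qquad W=J-(\alpha+s^2-\bar s^2)I .
\]
Since $(J\one)_i=1+s^2+\bar sw_i$, the energy gained by flipping the set $S$ is exactly
\begin{equation}\label{eq:energy}
\mathcal E(S):=H(\one)-H(\sigma)=-2\sum_{i\in S}h_i+2\,\one_S^\top W\one_S .
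\end{equation}
By Lemma~\ref{lem:RIP}, for each fixed $\theta$, w.o.p.
\begin{equation}\label{eq:W}
\|W_U\|\le C\ell(\theta)\qquad\text{for all }|U|\le2\theta N .
\end{equation}
Write $F(x)=\bP(w_1\le x)$ and $R=2b\bar s$.

\begin{lemma}\label{lem:fields}
Work in any ball, along a sequence of $N$ for which $\bP(d>\delta)\to0$. Then $\bar s$ is bounded away from zero in $N$, and
\begin{equation}\label{eq:F0}
\big|\bar s-\sqrt{\alpha/(1+b)}\big|\le C\sqrt\delta,\qquad \bP(\pm w_1\ge x)\le e^{-x^2/2}\quad(x\ge0).
\end{equation}
If $\delta=o(T)$, then $\bar s^2\sim\alpha T/|n|$ and $R\asymp T^{-1/2}$, and for $0<\lambda\le1$
\begin{align}
R\,\bP(\sigma_1=-1,\ w_1\le x)&\le10\lambda^{-1}F(x+\lambda)&&(x\le2),\label{eq:F1}\\
F(x+\lambda)-F(x)&\le\lambda F(x+2)&&(x\le-3),\label{eq:F2}\\
1-F(x)&\le3e^{x_-^2/2}\big(2R\,\bE d+\Lambda F(x)+\tau\big)&&(x\in\mathbb R).\label{eq:F3}
\end{align}
\end{lemma}

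\begin{proof}
Put $\zeta=g\cdot G\sigma/N^{3/2}$. When $\|G\|\le C\sqrt N$, both $\zeta$ and $m\zeta$ are within $Cs\sqrt d$ of $s^2$. Apply \eqref{eq:IBP} to the dilation of $g$ at fixed $X$. This gives $\alpha=\bar s^2+b\,\bE m\zeta$, so
\[
|\alpha-(1+b)\bar s^2|\le Cb\bar s\sqrt\delta .
\]
The claims on $\bar s$ and $R$ follow.

Given $g$, the columns $X_i$ are exchangeable and sum to zero, so they are centred. The conditional form of \eqref{eq:BE} gives the tail bound in \eqref{eq:F0}.

Next let $\chi\ge0$ be bounded and Lipschitz. Apply \eqref{eq:IBP} to the field $\chi(w_1)\,g(e_1-\one/N)^\top/\sqrt N$, which leaves $g$ unchanged. Write $I_1$ for the indicator of $\sigma_1=-1$, so that $\sigma_1-m=-2(I_1-d)$. We obtain
\[
\bE[w_1\chi(w_1)-\chi'(w_1)]=\bE\Big[\frac{2b\zeta}{\bar s}\,\chi(w_1)(I_1-d)\Big].
\]
If $\delta=o(T)$, then $2R\delta\le1$, and $2b\zeta/\bar s\in[R/2,2R]$ with probability tending to one. Hence
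\begin{equation}\label{eq:Stein}
\tfrac12R\,\bE[\chi I_1]-\bE\chi\ \le\ \bE[w_1\chi-\chi']\ \le\ 2R\,\bE[\chi I_1].
\end{equation}
We now choose test functions, as in Stein's method \cite{Stein}.

For \eqref{eq:F1}, let $\chi=1$ up to $x$, and let it fall linearly to $0$ at $x+\lambda$. The left inequality gives $\frac12R\,\bE[\chi I_1]\le(4+\lambda^{-1})F(x+\lambda)$.

For \eqref{eq:F2}, let $\chi$ rise linearly from $0$ at $x$ to $1$ at $x+\lambda$, and fall back to $0$ at $x+\lambda+1$. Then $(w+1)\chi(w)\le0$, and the left inequality gives $\bE\chi'\le0$.

For \eqref{eq:F3}, let $M(w)=e^{w^2/2}\int_w^\infty e^{-u^2/2}du$. This function decreases, is at most $3e^{w_-^2/2}$, and solves $wM-M'=1$. Use the right inequality with $\chi(w)=M(\max\{w,x\})$. Since $\bE I_1=\bE d$,
\[
1-F(x)\le M(x)\big(2R\,\bE d+\bE[|w_1|;\,w_1\le x]\big).
\]
By the Gaussian tail bound, the last expectation is at most $\Lambda F(x)+\tau$.
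\end{proof}

Let $\nu(L)$ be the fraction of sites with $h_i\le L$, and put
\[
x_L=\big(L-(1-\alpha)-\bar s^2\big)/\bar s,\qquad\text{so that}\qquad\bE\nu(L)=F(x_L).
\]
For bounded Lipschitz $\chi$, the average $N^{-1}\sum_i\chi(h_i)$ is $O(N^{-1/2})$-Lipschitz in $G$ on $\{\|G\|\le C\sqrt N\}$. Apply \eqref{eq:BE} to a Lipschitz extension. For $L<L'$ we find that w.o.p.
\begin{equation}\label{eq:count}
\nu(L)\le F(x_{L'})+\tau,\qquad\nu(L')\ge F(x_L)-\tau .
\end{equation}

\subsection{Confinement and the RS phase}

We first show that spins with a large local field mostly follow it.

\begin{lemma}\label{lem:align}
There is a constant $C_1$ with the following property. Let $\theta\le r$ and $L\ge\max\{C_1\ell(\theta),\Lambda^2T\}$. Then w.o.p.\ both implications below hold:
\begin{align}
d\le\theta\quad&\Longrightarrow\quad|S|\le\tfrac32\,|\{i\in S:h_i\le L\}|+\tau N,\label{eq:al1}\\
d+\nu(-L)\le\theta\quad&\Longrightarrow\quad\nu(-L)\le2d+2\tau .\label{eq:al2}
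\end{align}
\end{lemma}

\begin{proof}
Let $S^*=S\cap\{h_i\le L\}$ in the first case and $S^*=S\cup\{h_i\le-L\}$ in the second. In both cases $S^*$ lies in the ball. Let $j=|S\triangle S^*|$. By \eqref{eq:energy} and \eqref{eq:W},
\[
\mathcal E(S^*)-\mathcal E(S)\ge2Lj-2C\ell(\theta)\big(j+2\sqrt{j|S^*|}\big).
\]
If $j>|S^*|/2$ and $C_1=8C$, the right-hand side is at least $Lj$. So the total Gibbs weight of the sets $S$ under consideration with $j>|S^*|/2+\tau N$ is at most
\[
\sum_{j>\tau N}\binom Nje^{-\Lambda^2j}\le e^{-\tau N}.
\]
The opposite inequality, $j\le|S^*|/2+\tau N$, gives both conclusions.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:phase}(a).}
Lemma~\ref{lem:fields} applies with $\delta=r=o(T)$. Fix $\kappa'\in(2,\kappa)$ and put $\eta=T^{\kappa'/2}$, so that $\eta=o(r)$. Let $L_0=C_1\ell(r)$, which is $O(\bar s)$. For $|L|\le2L_0$ we have $x_L=-(1-\alpha)/\bar s+O(1)$. So \eqref{eq:F0} gives $F(x_L+2)\le\eta$ for all such $L$.

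Apply \eqref{eq:al1} with $\theta=r$ and $L=L_0$. Taking expectations and using \eqref{eq:F1} with $\lambda=1$, we get
\begin{equation}\label{eq:mean}
\bE d\le C\sqrt T\,\eta .
\end{equation}
Say that $\theta$ is \emph{admissible} if w.o.p.\ $d\le\theta/2$ and $\nu(0)\le\theta/2$. By \eqref{eq:count} and the same application of \eqref{eq:al1}, $4\eta$ is admissible.

Suppose that $\theta\le r$ is admissible, and put $L=\max\{C_1\ell(\theta),\Lambda^2T\}\le L_0$. By \eqref{eq:al2} and \eqref{eq:mean}, $F(x_{-L})\le C\sqrt T\eta$. By \eqref{eq:F2}, applied on intervals of length at most one, $F(x_{2L})-F(x_{-L})\le3L\eta/\bar s$. Thus
\[
F(x_{2L})\le CL\eta/\sqrt T .
\]
Now \eqref{eq:count} and \eqref{eq:al1} show that $C'L\eta/\sqrt T$ is admissible.

Up to logarithms, this step replaces $\theta=T^u$ by $T^{u'}$, where
\[
u'=\tfrac12(\kappa'-1)+\min\{u/2,1\}.
\]
Starting from $u=\kappa'/2$, the iterates increase to $\min\{\kappa'-1,(\kappa'+1)/2\}$. Choose $\kappa'$ so that this limit exceeds $\gamma$. After finitely many steps, $T^\gamma$ is admissible.

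Let $\kappa<\infty$. The upper bound on $\bE d$ is \eqref{eq:mean}. For the lower bound take $\gamma>\kappa/2$, which is allowed. Then $F(x_0)\le T^\gamma$ and $x_0^2\sim\kappa\Lambda$. So \eqref{eq:F3} yields $R\,\bE d\ge T^{\kappa/2+o(1)}$.\qed

\paragraph{Proof of Theorem~\ref{thm:phase}(b).}
Choose $\gamma>2$ in (a) and put $r'=2T^\gamma$. Then $\beta\ell(r')\to0$, so Theorem~\ref{thm:RS} applies with radius $r'$. W.o.p.\ the Gibbs measure of $\mathcal B_r$ gives exponentially small weight to the complement of $\mathcal B_{r'}$. Lemma~\ref{lem:cov} then gives $\|\Cov\sigma\|\le9$, and Lemma~\ref{lem:self} gives self-averaging.

The last paragraph of Sec.~\ref{sec:RS} now applies without change. It shows that $\phi_N(\mathcal B_r)$ tends to the maximum of $\Phi^*$ on $[1-2r',1)$, and that every limit point $m_0$ of $\bE m$ is a maximizer. Since $m_0\ge1-2T^\gamma>1-2r'$, Theorem~\ref{thm:RS}(iii) gives $h=\beta m_0$.\qed

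\subsection{Collective flips and the loss of self-averaging}

The next lemma, proved in Appendix~\ref{app:gain}, says that every extensive set of sites supports a favourable collective flip.

\begin{lemma}\label{lem:gain}
Let $\theta=T^{u+o(1)}$ with $u>0$. For small $T$, w.o.p.\ every set of $\lfloor\theta N\rfloor$ sites has a subset $U$ with $\one_U^\top W\one_U\ge\Lambda^{-8}\theta^{3/2}N$.
\end{lemma}

\begin{proposition}\label{prop:escape}
Let $\kappa<3$. Let $\delta=T^{\gamma+o(1)}$, where either $0<\gamma\le1$ or $\gamma>\max\{1,\kappa-1\}$. Let $T^{-\eps_0}\delta\le r\le\frac12$ for some $\eps_0>0$. Then, for small $T$, $\liminf_N\bP(d>\delta)>0$ in $\mathcal B_r$.
\end{proposition}

\begin{proof}
Suppose that $\bP(d>\delta)\to0$ along a subsequence. Fix $\eps>0$ small in terms of $\gamma,\kappa,\eps_0$, and put
\[
\theta=T^{-4\eps}\delta\le r/2,\qquad L=T^{-\eps}\sqrt\delta .
\]
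Let $S_0$ maximize $\mathcal E$ among the sets of size at most $\delta N$. There are at most $e^{C\delta\Lambda N}$ such sets. We show that w.o.p.\ there is a set $U$, disjoint from $S_0$ and of size at most $\theta N$, such that
\begin{equation}\label{eq:goal}
\beta\big[\mathcal E(S_0\cup U)-\mathcal E(S_0)\big]\ge\delta\Lambda^2N .
\end{equation}
The single configuration $S_0\cup U$ then outweighs all of $\{d\le\delta\}$, which is a contradiction.

When $\gamma>1$, all of Lemma~\ref{lem:fields} applies. In that case, for every $x\ge x_{-2\bar s}$, the prefactor in \eqref{eq:F3} is at most $T^{-\kappa/2-o(1)}$.

\emph{Case $\gamma\le2$.} We first prove that $F(x_{3L/2})\ge3\theta$. This is clear if $F(x_L)\ge\frac12$. That always happens when $\gamma\le1$: then $L$ is much larger than $\sqrt{T\Lambda}+\sqrt\delta$, and \eqref{eq:F0} gives $x_L\to\infty$.

So let $\gamma>1$ and $F(x_L)<\frac12$, which forces $x_L\le2$. Put $\lambda=L/(2\bar s)$, which is at most $1$ for small $\eps$. Apply \eqref{eq:al1} with $\delta$ in place of $\theta$, and then \eqref{eq:F1}:
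\[
R\,\bE d\le15\lambda^{-1}F(x_{3L/2})+R\tau .
\]
Inserting this in \eqref{eq:F3} at $x=x_L$ gives
\[
F(x_{3L/2})\ge\lambda T^{\kappa/2+o(1)}=T^{(\kappa-1+\gamma)/2-\eps+o(1)} .
\]
This exceeds $3\theta$ as soon as $6\eps<\gamma-(\kappa-1)$.

By \eqref{eq:count}, at least $\theta N$ sites outside $S_0$ have $h_i\le2L$. Choose $U$ among them by Lemma~\ref{lem:gain}. By \eqref{eq:energy} and \eqref{eq:W},
\[
\frac{\mathcal E(S_0\cup U)-\mathcal E(S_0)}N\ge2\Lambda^{-8}\theta^{3/2}-4L\theta-C\ell(\theta)\sqrt{\theta\delta}\ge\Lambda^{-8}\theta^{3/2},
\]
because $L=T^\eps\sqrt\theta$ and $\sqrt\delta=T^{2\eps}\sqrt\theta$. Since $\beta\theta^{3/2}/\delta=T^{\gamma/2-1-6\eps+o(1)}$, this proves \eqref{eq:goal}.

\emph{Case $\gamma>2$.} Here $R\,\bE d\le T^{\gamma-1/2+o(1)}$, and $\gamma-\frac12>\kappa/2$. So \eqref{eq:F3} gives $F(x_{-2\bar s})\ge T^{\kappa/2+o(1)}\ge3\theta$. By \eqref{eq:count} we can choose a set $U$ of $\lfloor\theta N\rfloor$ sites outside $S_0$ with $h_i\le-\bar s$. Flipping them gains at least $(2\bar s-C\ell(\theta))|U|\ge\bar s|U|$. This again proves \eqref{eq:goal}.
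\end{proof}

\paragraph{Proof of Theorem~\ref{thm:phase}(c) and (d).}
For $\kappa\le2$ the proposition allows every $\gamma>0$, which gives (d). For $2<\kappa<3$ it gives the first claim of (c).

For the second claim choose $\gamma$ with $\kappa-1<\gamma<(\kappa+1)/2$, which is possible because $\kappa<3$. By (a), $\bE d\le T^\gamma/2$. Therefore
\[
\Var m=4\Var d\ge T^{2\gamma}\,\bP(d>T^\gamma),
\]
and this stays bounded away from zero as $N\to\infty$.\qed

\section{The unrestricted free energy}\label{sec:freeze}

We now turn to the model as it is first defined in \cite{source}. The patterns are the rows of a uniform matrix $\xi\in\{-1,1\}^{P\times N}$, and $Z=\sum_\sigma\exp(\beta|\xi\sigma|^2/2N)$ runs over the whole cube.

\begin{theorem}\label{thm:freeze}
For all $\alpha,\beta\in(0,\infty)$ and every fixed $n<0$,
\[
\lim_{N\to\infty}\Big[\frac1{nN}\log\E Z^n-\frac1N\E\log Z\Big]=0 .
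\]
\end{theorem}

The common limit is thus the one found in \cite{Ali}. The route from disorder chaos to negative moments is that of \cite{Chat,Chen} for Gaussian couplings. Here chaos follows from symmetry alone, so the proof also covers the retrieval phase.

Extend $\mathcal L=\log Z$ to a convex function of real matrices. Its gradient $\mathcal D=\frac\beta N\xi\langle\sigma\sigma^\top\rangle$ has nuclear norm at most $\beta\|\xi\|$. Recall that $\|\xi\|/\sqrt N$ has bounded moments. The following estimate is proved in Appendix~\ref{app:chaos}.

\begin{lemma}\label{lem:chaos}
For fixed $k$, the part $\mathcal D^{\le k}$ of Walsh degree at most $k$ satisfies $\E|\mathcal D^{\le k}|^2=O(N^{3/4})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
Let $\xi'$ be obtained from $\xi$ by resampling each entry with probability $u>0$. Put
\[
\bar{\mathcal D}=\E[\mathcal D(\xi')\mid\xi],\qquad
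\mathcal Y=\E[\mathcal L(\xi')+\mathcal D(\xi')\cdot(\xi-\xi')\mid\xi].
\]
By convexity, every real matrix $x$ satisfies
\begin{equation}\label{eq:subgrad}
\mathcal L(x)\ge\mathcal Y+\bar{\mathcal D}\cdot(x-\xi).
\end{equation}
In particular $\mathcal L(\xi)\ge\mathcal Y$. Since $\E[\xi\mid\xi']=(1-u)\xi'$, we also have $\E(\mathcal L-\mathcal Y)=u\,\E[\mathcal D\cdot\xi]\le CuN$. Finally $\E|\bar{\mathcal D}|^2\le\E|\mathcal D^{\le k}|^2+C(1-u)^{2k}N$ for every $k$. So $\E|\bar{\mathcal D}|^2=o(N)$ by Lemma~\ref{lem:chaos}.

Fix $\eps>0$. Since $\E\mathcal L^2\le CN^2$, Cantelli's inequality shows that $\mathcal L\ge\E\mathcal L-\eps N$ with probability at least some $c>0$. For small $u$, Markov's inequality then gives $\mathcal Y\ge\E\mathcal L-2\eps N$ with probability at least $c/2$.

Consider the convex set $\mathcal K=\{x:\mathcal L(x)\le\E\mathcal L-3\eps N\}$. By \eqref{eq:subgrad}, for every $M$ and all large $N$, we have $\operatorname{dist}(\xi,\mathcal K)\ge M\sqrt N$ with probability at least $c/4$. Talagrand's inequality \cite{T95} states that
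\[
\mathbb P(\xi\in\mathcal K)\,\mathbb P(\operatorname{dist}(\xi,\mathcal K)\ge v)\le e^{-v^2/16}.
\]
Hence $N^{-1}\log\mathbb P(\xi\in\mathcal K)\to-\infty$. By Jensen's inequality and $Z\ge1$,
\[
e^{n\E\mathcal L}\le\E Z^n\le\mathbb P(\xi\in\mathcal K)+e^{n(\E\mathcal L-3\eps N)} .
\]
Since $\E\mathcal L=O(N)$ and $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusions and outlooks}

At fixed $n<0$ and low temperature, the solution of \cite{DFM,source} describes a network whose neurons stay near one pattern while the other patterns, taken Gaussian, adapt. In that setting it is exact at every fixed load $\alpha<1$, and the limiting capacity is one. The gain concerns the pattern being retrieved. It does not appear in the unrestricted free energy of the binary model.

Self-averaging fails before retrieval does. Between the two lines \eqref{eq:lines} the state gives positive weight to error rates far above their mean, so a replica description would need unequal magnetizations. This recalls the vector breaking of Dotsenko and M\'ezard \cite{DM}.

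Several questions remain open. We have located the two lines only to leading order as $T\to0$, and we have not computed the free energy between them. Theorem~\ref{thm:phase}(d) does not exclude a state that is separated from the boundary of its ball by less than a power of $T$. Finally, Theorems~\ref{thm:RS} and~\ref{thm:phase} rely on log-concavity, and their extension to binary noise patterns needs a further argument.

\appendix

\section{The covariance bound}\label{app:cov}

We prove Lemma~\ref{lem:cov} by combining duplicated variables \cite{Leb} with the Gaussian decomposition of \cite{BB,BBD}.

Consider first independent signs $x_i$ with arbitrary finite fields, conditioned on $\sum_ix_i$ lying in an interval. The law of a sum of independent Bernoulli variables is log-concave, and so is its convolution with the indicator of an interval. The first fact shows that $\E[x_i\mid\sum_jx_j]$ is nondecreasing, so $\sum_j\Cov(x_i,x_j)\ge0$. The second gives $\Cov(x_i,x_j)\le0$ for $i\ne j$. Each row of the covariance therefore has absolute sum at most $2$, and $\|\Cov x\|\le2$.

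Now take two replicas and write $\sigma^1=u+x$, $\sigma^2=u-x$. The vector $x$ has entries $\pm1$ on the set $U$ where the replicas differ, and it vanishes elsewhere. Note that $|U|\le2rN$. The joint weight is $\exp(u^\top Ku+x^\top Kx+2v_0\cdot u)$, so the field does not act on $x$. Given $u$, the law of $x$ is proportional to $e^{x^\top Mx/2}$ on a set $\{|\sum_ix_i|\le j\}$, where
\[
M=2(K_U-\lambda I)+\tfrac18I,\qquad0\preceq M\preceq\tfrac14I .
\]
In particular $x$ is centred.

Write $e^{x^\top Mx/2}=\E e^{z\cdot M^{1/2}x}$ with $z$ standard Gaussian. Given $z$, the law of $x$ is of the type considered first. So the marginal potential of $z$ has Hessian at least $I-2M\succeq\frac12I$, and its Poincar\'e constant is at most $2$. For a unit vector $v$, the map $z\mapsto\E[v\cdot x\mid z]$ is $1$-Lipschitz. The law of total variance gives $\E(v\cdot x)^2\le2+2$. Finally $\Var(v\cdot\sigma)=2\,\E(v\cdot x)^2\le8$.\qed

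\section{The gain from a collective flip}\label{app:gain}

We prove Lemma~\ref{lem:gain}. By \eqref{eq:W}, the diagonal entries of $W$ are w.o.p.\ smaller than any prescribed constant, so we neglect them. Let $k=\lfloor\Lambda^{-4}\theta N\rfloor$.

Take disjoint sets $V_1,V_2$ of $k$ sites. Project each column $G_i$, $i\in V_1$, on the span of the columns indexed by $V_2$. Under the Gaussian law, the probability that half of these projections have squared length below $k/4$ is at most $2^ke^{-ck^2}$. The tilted density is at most $e^{O(N)}$, by $Z_\Sigma\ge1$ and Jensen's inequality. So w.o.p.\ this happens for no pair $V_1,V_2$. By \eqref{eq:W}, the columns indexed by $V_2$ have least singular value at least $\sqrt{\alpha N/2}$. Hence, for all such pairs,
\begin{equation}\label{eq:rows}
\sum_{i\in V_1}\Big(\sum_{j\in V_2}W_{ij}^2\Big)^{1/2}\ge c\,k^{3/2}N^{-1/2}.
\end{equation}

Fix a set of $\lfloor\theta N\rfloor$ sites. Averaging over its subsets of size $2k$ and using \eqref{eq:W}, we find one, $V$, with $\one_V^\top W\one_V\ge-C\Lambda^{-8}\theta\ell(\theta)N$. Split it into halves $V_1,V_2$.

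Let $y$ consist of uniform signs on $V_2$, let $x_i=\operatorname{sign}(Wy)_i$ on $V_1$, and put $v=y+x/\Lambda$. Draw one more uniform sign $\varsigma$. Include each $i\in V$ in $U$ independently, with probability $(1+\varsigma v_i)/2$. Khintchine's inequality, \eqref{eq:rows} and \eqref{eq:W} give
\begin{align*}
4\,\E\,\one_U^\top W\one_U&=\one_V^\top W\one_V+\E\,v^\top Wv\\
&\ge-C\Lambda^{-8}\theta\ell(\theta)N+c\Lambda^{-1}k^{3/2}N^{-1/2}-C\Lambda^{-2}k\,\ell(k/N).
\end{align*}
The positive term has order $\Lambda^{-7}\theta^{3/2}N$. Both negative terms are $O(\Lambda^{-15/2}\theta^{3/2}N)$. So some $U$ has the required property.\qed

\section{The low-degree part of the gradient}\label{app:chaos}

We prove Lemma~\ref{lem:chaos} by a fourth moment count, as is done for graph matrices in \cite{AMP}. Let $M=\mathcal D^{\le k}$ and $v=\E M_{11}^2$.

A Walsh monomial is a bipartite graph on the pattern indices and the sites. The map $\xi\mapsto\mathcal D$ commutes with signed permutations of the rows and of the columns. The sign changes show that every graph occurring in $M_{\mu i}$ has $\mu$ and $i$ as its only vertices of odd degree. Such a graph connects $\mu$ to $i$. If it has $u$ further vertices, then at least $c_kN^u$ graphs share its coefficient, by permutation symmetry. By Parseval's identity, that coefficient is at most $C_k\sqrt v\,N^{-u/2}$ in absolute value.

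Expand $\E M_{\mu i}M_{\nu i}M_{\nu j}M_{\mu j}$ over quadruples of graphs, with $u_1,\dots,u_4$ further vertices. A quadruple contributes only if it covers each edge an even number of times. It then has at most $\frac12\sum_lu_l$ vertices besides $\mu,\nu,i,j$. So the expectation is $O(v^2)$.

Suppose that $\mu\ne\nu$ and $i\ne j$. Equality in the vertex count would put every vertex, including these four, in exactly two of the graphs. That pair of graphs would be the same at both ends of each edge, hence the same at $\mu$ and at $i$. This is false, so the expectation is $O(v^2N^{-1/2})$.

Summing over the indices gives $\E\|M\|^4\le\E\operatorname{Tr}(MM^\top)^2=O(N^{7/2}v^2)$. By the duality of the nuclear and operator norms,
\[
PNv=\E[\mathcal D\cdot M]\le C\sqrt N\,(\E\|M\|^4)^{1/4}=O(N^{11/8}\sqrt v).
\]
Hence $v=O(N^{-5/4})$, and $\E|M|^2=PNv=O(N^{3/4})$.\qed

\end{document}
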